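# On the Lipschitz Continuity of Seismic Forward Modeling Across Geologic Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng and Lin bound the generalization error of deep learning driven Full Waveform Inversion (FWI) under the hypothesis that the forward operator is Lipschitz in the $\ell_2$ norm. They then train on layered velocity maps with one fault and test on maps with several. We ask whether the hypothesis itself survives the addition of faults. For their wave equation in the plane, the answer depends on the ratio $K$ of the largest to the smallest velocity. Without faults, the forward operator is Lipschitz in $L^2$ for every $K$. With one fault through $C^s$ layers, it is Lipschitz exactly when $K\le\cot\frac{(s+1)\pi}{16s}$, and for flat layers the threshold is $\cot\frac{\pi}{16}\approx5.03$. A second fault lowers the threshold to $1+\sqrt2$, and no fixed number of further faults lowers it again. We also determine the modulus of continuity beyond these thresholds. The estimates are uniform as layers thin out and faults collide.

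## 1 Introduction

Data-driven FWI trains a network to recover a velocity map $m$ from seismic data $\mathcal F(m)$. To bound the generalization error, Deng and Lin [1] cover the set of velocity maps by small balls, carry the cover into the data space, and apply the robustness framework of Xu and Mannor [2]. The middle step assumes that
$$\|\mathcal F(m)-\mathcal F(m')\|\le L\,\|m-m'\|_2 .$$
On a fixed grid some $L$ exists, but a bound independent of resolution needs the inequality for the wave equation itself. The velocity maps in the generalization test of [1] are curved layers cut by one to four faults. They are discontinuous, and the gradient of the wave field can be unbounded where a fault meets a layer boundary. This raises two questions:

> *For which faulted media is forward modeling Lipschitz?*
>
> *What does each additional fault cost?*

Table 1 answers the first question for the two error measures compared in [1]. Theorem 4.1 answers the second through the modulus of continuity.

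| Velocity maps | Lipschitz in $L^2$ (RMSE) | Lipschitz in $L^1$ (MAE) |
|---|---|---|
| No fault | always | always |
| One fault, flat layers | iff $K\le\cot\frac\pi{16}\approx5.03$ | iff $K<1+\sqrt2$ |
| One fault, $C^s$ layers, $s\ge2$ | iff $K\le\cot\frac{(s+1)\pi}{16s}$ ($\approx3.30$ for $s=2$) | never |
| $k$ faults, any fixed $k\ge2$ | iff $K\le1+\sqrt2\approx2.41$ | never |

*Table 1: Critical velocity ratios, for $K>1$, a fixed number of layers and a sufficiently long recording.*

For example, if velocities range from 1500 to 4500 m/s, the hypothesis holds on the one-fault class and fails on the two-fault class.

The reason is geometric. A single fault can bring two fast layers corner to corner, which creates the strongest possible point singularity. Within the one-fault class, however, the medium at that corner cannot be changed without also being changed along a much longer strip. With two faults, the sliver between them can slide and change only a small square at the corner.

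Our contributions are the following:

1. Upper bounds for the modulus of continuity of $\mathcal F$ in $L^p$, with no lower bound on layer thickness, fault throw, or distance between faults.
2. Lower bounds for finitely many traces of finite duration, which settle every entry of Table 1, including the endpoints.
3. A version of the generalization bound of [1] that holds on both sides of the thresholds.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 proves the main theorem, Section 5 applies it to learning, and Section 6 lists what remains open. Three lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Dependence of Waves on Rough Coefficients

Blazek, Stolk and Symes [3] and Kirsch and Rieder [4] study continuity and differentiability of seismic forward operators with bounded coefficients. Differentiability there refers to the supremum norm, in which a moving interface is not a small perturbation.

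For time-harmonic and elliptic problems, Shipman [5] and Bonito, DeVore and Nochetto [6] obtain $L^p$ perturbation bounds from higher integrability of the gradient. In the plane, gradients are integrable to every power below $2K/(K-1)$ [7, 8], and this is optimal for general isotropic media [9]. An $L^2$ bound for the data along these lines needs fourth powers, so it covers only $K<2$.

### 2.2 Gradients in Piecewise Constant Media

Piccinini and Spagnolo [10] found the optimal Hölder exponent for planar isotropic equations. It is attained by a checkerboard; see also Kellogg [11]. We use both this example and their method of differentiating the energy on discs. Li and Vogelius [12] and Li and Nirenberg [13] bound the gradient uniformly in the distance between smooth interfaces that do not cross. The unfaulted row of Table 1 is essentially a consequence of their work.

The closest result for crossing interfaces is due to Beretta, Francini and Vessella [14]. They prove shape differentiability for the conductivity equation on polygonal partitions with separated vertices, controlled angles, and at most three edges per vertex. They point out that the checkerboard defeats their estimate. Faulted layers violate all three conditions. To our knowledge, sharp moduli on these classes, and their dependence on the number of faults, have not been determined before.

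## 3 Backgrounds

### 3.1 Full Waveform Inversion

Points are written $X=(x,z)\in\mathbb R^2$. Velocities take values in $[1,K]$, where $K>1$. We identify $m$ with $a=m^2$. This changes $L^p$ distances by a factor between $2$ and $2K$. Put $L_a=-\nabla\cdot(a\nabla)$. As in [1], waves obey the divergence-form equation
$$\partial_t^2u_i+L_au_i=w(t)\,q_i(X),\qquad u_i=0\ \text{ for }t\le0. \tag{1}$$

We fix a nonzero real wavelet $w\in C_c^\infty(0,\infty)$ and finitely many real source and receiver profiles $q_i,g_i\in C_c^\infty(\mathbb R^2)$. The data are the traces $\mathcal F_i(a)(t)=\langle u_i(t),g_i\rangle$, measured in $L^2(0,T)$. The lower bounds use one zero-offset trace, so we assume $g_1=q_1\ne0$.

Let $\Omega_0=(-R,R)^2$ contain all points within distance $KT$ of the sources and receivers. By finite propagation speed, the data depend only on $a|_{\Omega_0}$. We write $\|\cdot\|_p$ for the $L^p$ norm on the larger window $\Omega=(-R-2,R+2)^2$.

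### 3.2 Faulted Velocity Maps

Fix integers $n,s\ge2$ and numbers $B,B'\ge0$ with $BB'<1$.

**Definition 3.1 (Stack).** A *stack* is a velocity map that is constant on each of the $n+1$ layers determined by graphs $f_1\le\dots\le f_n$, called *horizons*. Here $f_i\in C^s(\mathbb R)$ and $|f_i^{(j)}|\le B$ for $1\le j\le s$. The layers are *curved* if $B>0$. They are *flat* if $B=0$, and then we put $s=\infty$.

**Definition 3.2 (Fault).** A line $x=\xi(z)$ is *steep* if $|\xi'|\le B'$. A *fault* translates the medium on one side of a steep line by a vector parallel to that line. The class $\mathcal X_k$ consists of all maps obtained from a stack by at most $k$ successive faults.

A member of $\mathcal X_k$ is cut by at most $2^k-1$ steep lines into convex blocks, and equals a stack on each block. Its *interfaces* are these lines and the arcs of horizons inside the blocks. Its *vertices* are the crossing points of the lines and the endpoints of the arcs. Since $x-\xi(f(x))$ has derivative at least $1-BB'$, we have the following.

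**Fact 1.** A horizon crosses a steep line $\Gamma$ exactly once. If it meets the disc $B_r(P)$ with $P\in\Gamma$, then the crossing point lies in $B_{Cr}(P)$.

In particular, the numbers of interfaces and vertices are bounded in terms of $n$ and $k$. Constants $c,C>0$ may depend on the fixed parameters, but never on the individual velocity maps.

### 3.3 Definitions

Put
$$\alpha=\frac4\pi\arctan\frac1K\in(0,1),\qquad \Psi(\ell,h)=\int_0^\ell\!\!\int_0^h(x^2+z^2)^{\alpha-1}\,dz\,dx .$$
The function $\Psi$ is symmetric, homogeneous of degree $2\alpha$, and increasing and concave in each variable. For $h\le\ell$,
$$\Psi(\ell,h)\asymp\begin{cases}h^{2\alpha},&\alpha<1/2,\\ h\log(e\ell/h),&\alpha=1/2,\\ h\,\ell^{2\alpha-1},&\alpha>1/2.\end{cases}\tag{2}$$
Symmetric rearrangement gives the next fact.

**Fact 2.** For every point $V$ and measurable set $E$, we have $\int_E|X-V|^{2\alpha-2}\le C|E|^\alpha$. If the projection of $E$ on one axis has measure $O(\ell)$ and all sections perpendicular to that axis have measure $O(h)$, the integral is $O(\Psi(\ell,h))$.

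Finally, let $\|f\|_Y^2=\sum_Q\|f\|_{L^4(Q)}^2$, summed over the unit lattice squares. This norm dominates the $L^2$ and $L^4$ norms, and $H^1(\mathbb R^2)$ embeds continuously and densely in $Y$. For $u\in H^1(\mathbb R^2)$ and $U\subset\mathbb R^2$, set
$$[u]_a=\|\nabla u\|_{L^2(\mathbb R^2)}+\|L_au\|_Y,\qquad S_U(a,b)=\sup_{[u]_a\le1}\int_U|a-b|\,|\nabla u|^2 .$$

## 4 Robustness of the Forward Operator

### 4.1 Setup and Main Result

For $1\le p<\infty$, we study
$$\omega_{k,p}(\delta)=\sup\{\|\mathcal F(m)-\mathcal F(m')\|:\ m,m'\in\mathcal X_k,\ \|m-m'\|_p\le\delta\}.$$
For $0<v\le1$, put $\ell=v^{1/(s+1)}$ and $h=v/\ell$. Thus $\ell=1$ and $h=v$ for flat layers. Define
$$\psi_0(v)=v,\qquad\psi_1(v)=\Psi(\ell,h),\qquad\psi_k(v)=v^\alpha\quad(k\ge2).$$

**Theorem 4.1 (Modulus of continuity).** There is $T_0$ such that, for $T\ge T_0$ and all small $\delta$,
$$c\,\big(\delta+\psi_k(\delta^p)\big)\ \le\ \omega_{k,p}(\delta)\ \le\ C\,\big(\delta+\psi_k(\delta^p)\big),$$
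with one exception: if $k=1$, the layers are curved and $p<2$, then the upper bound has the additional term $C\delta^{p/2}$. The upper bounds hold for every $T>0$.

**Corollary 4.2.** Table 1 holds for $T\ge T_0$.

*Proof.* The operator $\mathcal F$ is bounded, so only small $\delta$ matter. For $k=0$ the modulus is of order $\delta$. For $k\ge2$, Lipschitz continuity is equivalent to $p\alpha\ge1$. This fails for $p=1$, and for $p=2$ it means $K\le\cot\frac\pi8=1+\sqrt2$.

By (2), $\psi_1(v)\asymp v^\beta$, with an extra factor $\log(e/v)$ when $\alpha=1/2$, where
$$\beta=\frac{\min(2\alpha s,\ 2\alpha+s-1)}{s+1}\ \text{ (curved)},\qquad\beta=\min(2\alpha,1)\ \text{ (flat)}.$$
Hence $\psi_1(v)=O(\sqrt v)$ exactly when $\alpha\ge\frac14(1+\frac1s)$. Also, $\psi_1(v)=O(v)$ exactly when the layers are flat and $\alpha>1/2$. ∎

### 4.2 Upper Bound with Any Number of Faults

The first lemma reduces the wave problem to an elliptic one. It is proved in Appendix A.

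**Lemma 4.3.** For measurable $a,b:\mathbb R^2\to[1,K^2]$,
$$|\mathcal F_i(a)(t)-\mathcal F_i(b)(t)|\le C(1+t)^5S_U(a,b).$$
One may take $U=\mathbb R^2$ for all $t\ge0$, and $U=\Omega_0$ for $t\le T$. The constant does not depend on $T$.

For a weight $\sigma:\mathbb R/2\pi\mathbb Z\to[1,K^2]$, let $\mu(\sigma)$ be the largest $\mu\le1$ such that
$$\mu^2\min_{c\in\mathbb R}\int\sigma(\varphi-c)^2\le\int\sigma\varphi'^2\qquad\text{for all periodic }\varphi\in H^1 .$$
Let $\mathcal W_{1/2}$ consist of the weights that are constant on each of two complementary arcs. Let $\mathcal W_1$ consist of those for which the arcs are half circles. Distances between weights are taken in $L^1$.

**Lemma 4.4.** We have $\mu(\sigma)\ge\alpha$, and $\mu(\sigma)\ge\nu-C\operatorname{dist}(\sigma,\mathcal W_\nu)$ for $\nu\in\{1/2,1\}$.

The first inequality is from [10]. Both are proved in Appendix B.

Given a point $X$, let $\sigma_r$ be the restriction of $a$ to the circle of radius $r$ about $X$. Write
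$$[u]_{a,X}=\|\nabla u\|_{L^2(B_1(X))}+\|L_au\|_{L^4(B_1(X))}\le[u]_a .$$

**Lemma 4.5.** If $a$ is constant near $X$, then
$$|\nabla u(X)|\le C\,[u]_{a,X}\,\exp\int_0^1\big(1-\mu(\sigma_r)\big)\frac{dr}r .$$

*Proof.* Put $f=L_au$, $\mu=\mu(\sigma_r)$ and $y(r)^2=\int_{B_r(X)}a|\nabla u|^2$. Since $f\in L^4$, the function $u$ is $C^1$ near $X$. We may assume $\nabla u(X)\ne0$, so that $y>0$. Let $c_r$ be the $\sigma_r$-weighted mean of $u$ on the circle. For almost every $r$,
$$y^2=\int_{\partial B_r}a\,\partial_ru\,(u-c_r)+\int_{B_r}f\,(u-c_r).$$
By Cauchy–Schwarz and the definition of $\mu$, the first term is at most $\frac r{2\mu}\int_{\partial B_r}a|\nabla u|^2=ryy'/\mu$. The trace and Poincaré inequalities give $\|u-c_r\|_{L^2(B_r)}\le Cry$, so the second is at most $Cr^{3/2}y\,[u]_{a,X}$. Therefore
$$y'\ge\mu y/r-Cr^{1/2}[u]_{a,X}.$$
Let $\Phi(r)=\exp(-\int_r^1\mu(\sigma_t)\,dt/t)\ge r$. Then $(y/\Phi)'\ge-Cr^{-1/2}[u]_{a,X}$, and so $y(r)\le C\Phi(r)[u]_{a,X}$. Divide by $r$ and let $r\to0$. ∎

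Let $\rho=\rho(X)$ be the minimum of $1$ and the distance from $X$ to the vertices of $a$.

**Lemma 4.6.** If $a\in\mathcal X_k$ and $X$ lies on no interface, then $\int_0^\rho(1-\mu(\sigma_r))\,dr/r\le C$. Consequently,
$$|\nabla u(X)|\le C\rho(X)^{\alpha-1}[u]_{a,X}. \tag{3}$$

*Proof.* Let $r\le\rho/4$. Consider the interfaces at distances $d_i<r$ from $X$, and their tangent directions at points nearest to $X$. From such a point, the interface continues for length $\sqrt{r\rho}$ in both directions inside $B_\rho(X)$. Its curvature is bounded, so this piece stays within $Cr$ of the line through $X$ with the same direction.

No two of these pieces cross, because $B_\rho(X)$ contains no vertex and the horizons in a block are ordered. Their directions therefore differ by at most $Cr/\sqrt{r\rho}$. It follows that, inside $B_r(X)$, the $i$th interface lies within $C(d_i+r\sqrt{r/\rho})$ of one common line through $X$. Hence
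$$\operatorname{dist}(\sigma_r,\mathcal W_1)\le C\sqrt{r/\rho}+C\sum_{i:\,d_i<r}d_i/r .$$
Each term has a bounded integral against $dr/r$, and the range $\rho/4<r<\rho$ contributes a constant. Lemma 4.4 gives the first claim. For (3), apply Lemma 4.5 and use $\mu\ge\alpha$ on $(\rho,1)$. ∎

Now let $a,b\in\mathcal X_k$ with $\|a-b\|_p\le\delta\le1$, and let $[u]_a\le1$. The function $|a-b|$ takes at most $(n+1)^2$ values. Fix one of them, $\gamma>0$, and put
$$E=\{X\in\Omega_0:|a-b|=\gamma\},\qquad v=\min\big(1,(\delta/\gamma)^p\big).$$
We claim that
$$\int_E|\nabla u|^2\le C\psi_k(v), \tag{4}$$
with the additional term $C\sqrt v$ for one fault through curved layers.

**Proof of the upper bound, given (4).** We have $\gamma\le\delta v^{-1/p}$ and $K^{-2p}\delta^p\le v\le1$. Each $\psi_k$ is comparable to a power of $v$, possibly multiplied by $\log(e/v)$. Thus $v^{-1/p}\psi_k(v)$ is either bounded or comparable to a decreasing function, and
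$$\gamma\psi_k(v)\le C\big(\delta+\psi_k(\delta^p)\big).$$
In the same way, $\gamma\sqrt v\le C(\delta+\delta^{p/2})$. Summing over $\gamma$ bounds $S_{\Omega_0}(a,b)$, and Lemma 4.3 applies. ∎

Inequality (4) is trivial when $v$ is bounded below. We may therefore assume that $v$ is small, and then
$$\delta^p\le K^{2p}v,\qquad\big|\{X\in\Omega:|a-b|\ge\theta\gamma\}\big|\le\theta^{-p}v\quad(\theta>0). \tag{5}$$
In particular, $|E|\le v$. For $k=0$ there are no vertices, and (4) follows from (3). For every $k$, (3) and Fact 2 give
$$\int_{E'}|\nabla u|^2\le C|E'|^\alpha\qquad\text{for all measurable }E'\subset\Omega. \tag{6}$$
This proves (4) for $k\ge2$.

### 4.3 Upper Bound with One Fault

For $k=1$ we must improve on (6). Let $a$ equal the stacks $A_-$ and $A_+$ to the left and right of the line $\Gamma=\{x=\xi(z)\}$. Let $A'_\pm$ and $\Gamma'=\{x=\zeta(z)\}$ describe $b$ in the same way. Split $E$ into the part $E_{\rm mid}$ between the two lines and the remainder $E_{\rm out}$.

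On $E_{\rm out}$, the smoothness of the horizons forces a discrepancy to persist sideways. Appendix C proves the following.

**Lemma 4.7.** Every vertical section of $E_{\rm out}$ has measure at most $Ch$.

For a vertex $V$, split $E_{\rm out}$ according to whether the horizontal distance from $V$ is below or above $\ell$. Fact 2 and $|E|\le v=\ell h$ give
$$\int_{E_{\rm out}}|X-V|^{2\alpha-2}\le C\Psi(\ell,h)+v\ell^{2\alpha-2}\le C\psi_1(v).$$
By (3), $E_{\rm out}$ satisfies (4).

The set $E_{\rm mid}$ can be a small square at a checkerboard vertex. We show that in such cases the jump of $a$ across the fault is small at larger scales, so that less energy reaches the vertex.

Fix a vertex $V=(\xi(z_0),z_0)$ of $a$ within distance $1$ of $\Omega_0$, and put
$$d(r)=\min\Big(r,\ \max_{|z-z_0|\le r}|\xi(z)-\zeta(z)|\Big).$$
Let $M$ be the least $r\in(0,1]$ with $r\,d(r)\ge v$, and let $M=1$ if there is none. Since $d$ is continuous and nondecreasing,
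$$M\,d(M)\le v,\qquad M\ge\sqrt v,\qquad r\,d(r)\ge rv/M\quad(M<r<1). \tag{7}$$
Put $\nu=1$ for flat layers and $\nu=1/2$ for curved layers.

**Lemma 4.8.** If $\rho(X)=|X-V|<1$, then
$$\int_{\max(\rho,M)}^1\operatorname{dist}(\sigma_r,\mathcal W_\nu)\,\frac{dr}r\le C .$$

*Proof.* Let $t_i$ be the distances from $V$ to the points where the horizons of the four stacks cross $\Gamma$. Put
$$\varepsilon=\varepsilon(r)=r+\frac\rho r+\sum_{i:\,t_i>0}\min\Big(\frac{t_i}r,\frac r{t_i}\Big).$$
Since $\int_\rho^1\sqrt\varepsilon\,dr/r\le C$, it suffices to prove
$$\operatorname{dist}(\sigma_r,\mathcal W_\nu)\le C\sqrt\varepsilon+C(M/r)^{1/p}. \tag{8}$$
We may assume that $\varepsilon$ is smaller than a fixed constant.

*Step 1: four arcs.* Each crossing point is at distance at most $\varepsilon r$ or at least $r/\varepsilon$ from $V$. Call the corresponding horizons near and far. By Fact 1, far horizons miss $B_{cr/\varepsilon}(V)$.

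The difference of two near horizons of $A_-$ has constant sign and bounded second derivative, and is $O(\varepsilon r)$ at the abscissa of $V$. Their slopes there consequently differ by $O(\sqrt{\varepsilon r})$. Inside $B_r(X)$, all near horizons of $A_-$ thus lie within $Cr\sqrt\varepsilon$ of one line through $X$, of slope at most $B$ in absolute value. The same holds for $A_+$, with a possibly different line. For flat layers both lines are horizontal.

Outside a set of angles of measure $C\sqrt\varepsilon$, the weight $\sigma_r$ is therefore constant on each of four arcs: upper left, upper right, lower left and lower right. The two upper values are the one-sided values of $a$ on $\Gamma$ at heights in $(z_0+r/2,z_0+r)$. Let $J$ be the absolute value of their difference.

*Step 2: the jump is small.* Since $\xi-\zeta$ is affine, this range of heights contains an interval $I$ of length $r/8$ on which $|\xi-\zeta|\ge c\,d(r)$. Consider the parallelogram
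$$\{(x,z):z\in I,\ |x-\xi(z)|<c'd(r)\}\subset\Omega .$$
For small $c'$ it misses $\Gamma'$, and by Fact 1 it misses all horizons of the four stacks. So $b$ is constant on it, while the values of $a$ on its two halves differ by $J$. Hence $J^p\,r\,d(r)\le C\delta^p$. By (5) and (7), $J\le C(M/r)^{1/p}$.

The same argument applies to the two lower values. Merging the upper arcs and merging the lower arcs produces a weight in $\mathcal W_\nu$ and proves (8). ∎

**Proof of (4) for $E_{\rm mid}$.** Points with $\rho=1$ contribute at most $Cv$. Group the others by their nearest vertex, and let $E_V$ be the group of $V$. In Lemma 4.5, use Lemma 4.6 for $r<\rho$, the bound $\mu\ge\alpha$ for $\rho<r<M$, and Lemmas 4.4 and 4.8 for $r>\max(\rho,M)$. This gives
$$|\nabla u(X)|^2\le CM^{2\nu-2}\max\big(1,(M/\rho)^{2-2\alpha}\big)\qquad\text{a.e. on }E_V .$$
The set $E_V\cap B_M(V)$ has height at most $2M$, and its horizontal sections have length at most $2d(M)$. By Fact 2 and homogeneity,
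$$\int_{E_V}|\nabla u|^2\le CM^{2\nu-2}\Big(v+M^2\,\Psi\big(1,d(M)/M\big)\Big). \tag{9}$$

For flat layers, concavity and (7) give $M^2\Psi(1,d(M)/M)\le\Psi(1,Md(M))\le\psi_1(v)$, as required.

For curved layers, put $\theta=\min(2\alpha,1/2)$. By (2), $\Psi(1,t)\le Ct^\theta$ for $t\le1$. Using (7), the right side of (9) is at most
$$C\big(v/M+M^{1-\theta}d(M)^\theta\big)\le C\big(\sqrt v+v^\theta\big)\le C\big(\sqrt v+\psi_1(v)\big),$$
because $\psi_1(v)\ge\Psi(h,h)\ge cv^{2\alpha}$. This completes the upper bounds in Theorem 4.1. ∎

### 4.4 The Bounds Are Attained

We first show that concentration of energy in a static solution can be seen in a recorded trace. Fix $\lambda>0$ with $\hat w(\lambda)=\int e^{-\lambda t}w(t)\,dt\ne0$, and put $R_a=(\lambda^2+L_a)^{-1}$.

**Lemma 4.9.** Let $1\le a\le b_v\le K^2$ and $f_*\in Y$. Suppose that, for all small $v$ and some $\psi(v)>0$,
$$S_{\mathbb R^2}(a,b_v)\le C\psi(v),\qquad\int(b_v-a)|\nabla R_af_*|^2\ge c\psi(v).$$
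Then there are $T_0,c'>0$ such that, for $T\ge T_0$ and every small $v$, some $y\in\mathbb R^2$ satisfies
$$\|\mathcal F(a(\cdot+y))-\mathcal F(b_v(\cdot+y))\|\ge c'\psi(v).$$

*Proof.* Since $L_aR_af=f-\lambda^2R_af$, we have $[R_af]_a\le C\|f\|_Y$. The seminorms
$$P_v(f)=\Big(\psi(v)^{-1}\int(b_v-a)|\nabla R_af|^2\Big)^{1/2}$$
are therefore uniformly bounded on $Y$, while $P_v(f_*)\ge\sqrt c$.

The Fourier transform of $q=q_1$ is analytic and hence nonzero almost everywhere. Thus the translates of $q$ span a dense subspace of $H^1$, and so of $Y$. Approximate $f_*$ by one fixed finite combination of translates. It follows that for each $v$, one of these translates satisfies $P_v(q(\cdot-y))\ge c_1$, with $c_1>0$ independent of $v$. Translate the two media accordingly and call them $a$ and $b$.

We now use the standard monotonicity argument [15]. With $u=R_aq$ and $\tilde u=R_bq$,
$$\begin{aligned}\langle u-\tilde u,q\rangle&=\int\lambda^2(\tilde u-u)^2+a|\nabla(\tilde u-u)|^2+(b-a)|\nabla\tilde u|^2\\&\ge\int\frac ab(b-a)|\nabla u|^2\ \ge\ K^{-2}c_1^2\,\psi(v).\end{aligned}$$
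The first inequality comes from minimizing the integrand over $\nabla\tilde u$.

The Laplace transform at $\lambda$ of $D=\mathcal F_1(a)-\mathcal F_1(b)$ equals $\hat w(\lambda)\langle u-\tilde u,q\rangle$. By Lemma 4.3,
$$\Big|\int_0^{T_0}e^{-\lambda t}D(t)\,dt\Big|\ge\psi(v)\Big(K^{-2}c_1^2|\hat w(\lambda)|-C\int_{T_0}^\infty e^{-\lambda t}(1+t)^5dt\Big).$$
Choose $T_0$ large and apply Cauchy–Schwarz. ∎

**Proof of the lower bound in Theorem 4.1.** Apply Lemma 4.9 with $a=1$, $b_v=1+v$, $\psi(v)=v$ and any $f_*\ne0$. This gives $\omega_{k,p}(\delta)\ge c\delta$ and settles $k=0$.

For $k\ge1$, let $a$ be the checkerboard equal to $1$ where $xz>0$ and to $K^2$ where $xz<0$. In polar coordinates define
$$u_*=\begin{cases}Kr^\alpha\sin\big(\alpha(\theta-\pi/4)\big),&0\le\theta\le\pi/2,\\ r^\alpha\cos\big(\alpha(\theta-3\pi/4)\big),&\pi/2\le\theta\le\pi,\end{cases}\qquad u_*(-X)=-u_*(X).$$
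Since $\tan(\alpha\pi/4)=1/K$, both $u_*$ and $a\,\partial_\theta u_*$ are continuous across the axes. Thus $L_au_*=0$. In the first quadrant, $|\nabla u_*|=K\alpha r^{\alpha-1}$.

Let $\chi$ be a smooth radial cutoff equal to $1$ on $B_3(0)$. Because $\nabla\chi$ is tangent to the axes, $f_*=(\lambda^2+L_a)(\chi u_*)$ is a bounded function with compact support, and $R_af_*=\chi u_*$.

On any bounded set, $a$ agrees with a member of $\mathcal X_1$. Indeed, take a fast layer $0<z<H$ in a slow background, with $H$ large, and lower the half-plane $x>0$ by $H$. Each modification below likewise agrees, on the bounded set, with $b_v=a+(K^2-1)\mathbf 1_{E_v}$.

- **One fault, flat layers.** Raise the top horizon by $v$ before faulting. Then $E_v=(0,\infty)\times(0,v)$.
- **One fault, curved layers.** Raise it by $ch\,\phi(x/\ell)$, where $\phi$ is smooth, $0\le\phi\le1$, $\phi=1$ on $[0,1]$, and $\phi=0$ outside $[-1,2]$. Since $h=\ell^s$, this is admissible for small $c$. Then $(0,\ell)\times(0,ch)\subset E_v\subset(0,2\ell)\times(0,ch)$.
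- **Two faults.** Lower $x>0$ by $H-\sqrt v$, and then lower $x>\sqrt v$ by $\sqrt v$. Then $E_v=(0,\sqrt v)^2$.

In each case $\int_{E_v}|\nabla(\chi u_*)|^2\ge c\psi_k(v)$. Estimate (3), with $\rho=\min(1,|X|)$, gives $S_{\mathbb R^2}(a,b_v)\le C\psi_k(v)$. For the infinite strip, the part $x>1$ contributes at most $Cv[u]_a^2$, as one sees by summing the squared local norms over unit squares.

Lemma 4.9 now applies. Every translate of the pair agrees on $\Omega$ with a pair in $\mathcal X_k$, at $L^p$ distance at most $Cv^{1/p}$. Taking $v=c\delta^p$ gives $\omega_{k,p}(\delta)\ge c\psi_k(\delta^p)$. ∎

## 5 Generalization Error Bound

### 5.1 Setup

Consider $N$ i.i.d. samples $(m,\mathcal F(m)+e)$ with $m\in\mathcal X_k$ and $\|e\|\le\eta$. A learning algorithm returns a map $G$ from data to $L^p(\Omega)$ with Lipschitz constant $\Lambda$. For $p=2$, orthonormal coordinates and $1$-Lipschitz activations, $\Lambda$ is at most the product of Frobenius norms used in [1].

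Assume that the loss $\|G(\mathcal F(m)+e)-m\|_p$ never exceeds $M_0$. Let $\mathcal N(\delta)$ be the least number of sets of $L^p$ diameter at most $\delta$ that cover $\mathcal X_k$.

### 5.2 Main Result and Proof

**Corollary 5.1 (Generalization).** For each $\delta>0$, with probability at least $1-\varepsilon$, the expected and empirical losses differ by at most
$$\delta+\Lambda\big(\omega_{k,p}(\delta)+2\eta\big)+M_0\sqrt{\frac{2\mathcal N(\delta)\ln2+2\ln(1/\varepsilon)}N}.$$

*Proof.* We follow [1]. Suppose the sample space has a fixed partition into $\mathcal N(\delta)$ cells, and the loss of the learned map varies by at most $\tau$ on each cell. The theorem of Xu and Mannor [2] then bounds the gap by $\tau$ plus the displayed square-root term, with probability at least $1-\varepsilon$. Partition the samples by their velocity maps. Within a cell, the maps differ by at most $\delta$ and the inputs by at most $\omega_{k,p}(\delta)+2\eta$. The triangle inequality gives the required $\tau$. ∎

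For $K=3$ and $p=2$, the term $L\delta$ of [1] is thus justified for one fault. For two or more faults it becomes $C\delta^{2\alpha}$, with $2\alpha\approx0.819$.

A network's prediction is usually not a layered map. The next bound allows for this.

**Corollary 5.2 (Data misfit of a prediction).** Let $k\ge1$. For $m\in\mathcal X_k$ and any measurable $\hat m:\mathbb R^2\to[1,K]$,
$$\|\mathcal F(\hat m)-\mathcal F(m)\|\le C\|\hat m-m\|_1^{\alpha}.$$
For $T\ge T_0$ the exponent is optimal, even for one fault through flat layers.

*Proof.* Put $a=m^2$ and $b=\hat m^2$. By (6) and Jensen's inequality,
$$S_{\Omega_0}(a,b)\le C\int_0^{K^2}\big|\{X\in\Omega:|a-b|>\gamma\}\big|^\alpha d\gamma\le C\|a-b\|_1^\alpha .$$
Apply Lemma 4.3. The checkerboard with $E_v=(0,\sqrt v)^2$ shows optimality. ∎

## 6 Conclusion

The Lipschitz hypothesis of [1] holds up to an explicit velocity ratio. The first fault makes this ratio finite, and the second lowers it to $1+\sqrt2$.

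These are worst-case statements about the divergence-form equation (1). They do not address the constant-density equation used for the OpenFWI benchmarks [16], and we do not claim that they explain the measured generalization gaps in [1].

Three questions remain open. For one fault through curved layers and $p<2$, the upper and lower moduli in Theorem 4.1 need not match, although this does not affect Table 1. Our constants depend on the number of layers, and we do not know the thresholds uniformly in that number. Finally, the three-dimensional problem requires an analysis of the points where several fault planes meet a horizon.

## Appendix A. Proof of Lemma 4.3

Drop the index $i$, and let $u_a$ solve (1). Primes denote time derivatives. Define
$$G_a(t)=L_a^{-1/2}\sin(tL_a^{1/2})\,g,\qquad W_a(t)=\int_0^t\frac{(t-\tau)^2}2\,G_a(\tau)\,d\tau .$$
Then $W_a''+L_aW_a=t^2g/2$, with zero initial data.

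The spectral theorem gives $\|\nabla G_a(t)\|_{L^2}\le C$ and $\|G_a(t)\|_{L^2}\le Ct$. The same bounds hold for every time derivative of $u_a$. Using the two wave equations to express $L_au_a'''$ and $L_aW_a$, and the embedding $H^1\subset Y$, we obtain
$$[u_a''']_a\le C(1+t),\qquad[W_a']_a\le C(1+t)^2,\qquad[W_a]_a\le C(1+t)^3 .$$
For $t\le T$, the functions $u_a$ and $W_a$ are supported in $\Omega_0$. Write $S=S_U(a,b)$.

The difference $W_b-W_a$ solves the wave equation for $b$ with source $\nabla\cdot Z$, where $Z=(b-a)\nabla W_a$ and $Z(0)=0$. Duhamel's formula and one integration by parts give
$$(W_b-W_a)(t)=\int_0^t\big(1-\cos((t-\tau)L_b^{1/2})\big)L_b^{-1}\,\nabla\cdot Z'(\tau)\,d\tau .$$
Since $b\ge1$, the operator $\nabla L_b^{-1/2}$ and its adjoint are contractions on $L^2$. Hence
$$\|\nabla(W_b-W_a)(t)\|_{L^2}\le2\int_0^t\|Z'\|_{L^2}\,d\tau\le C(1+t)^3\sqrt S .$$

Similarly, $u_b-u_a$ has source $\nabla\cdot((b-a)\nabla u_a)$. After three integrations by parts in time,
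$$\langle(u_b-u_a)(t),g\rangle=-\int_0^t\!\!\int(b-a)\,\nabla u_a'''(\tau)\cdot\nabla W_b(t-\tau)\,dX\,d\tau .$$
Write $W_b=W_a+(W_b-W_a)$. By Cauchy–Schwarz and the preceding estimates, each part of the inner integral is at most $C(1+t)^4S$ in absolute value. ∎

## Appendix B. Proof of Lemma 4.4

Assume $\mu=\mu(\sigma)<1$, since otherwise there is nothing to prove. Divide all weights by $K$, so that they take values in $[1/K,K]$. There is a nonzero periodic solution of $(\sigma\varphi')'=-\mu^2\sigma\varphi$. Introduce the Prüfer angle by $\varphi=\varrho\sin\vartheta$ and $\sigma\varphi'=\mu\varrho\cos\vartheta$. Then
$$\vartheta'=\mu\big(\sigma\sin^2\vartheta+\sigma^{-1}\cos^2\vartheta\big), \tag{10}$$
and $\vartheta$ increases by at least $2\pi$ over one period.

The right side of (10) is convex in $\sigma$, so it is largest at $\sigma=K$ or $\sigma=1/K$. Separating variables gives
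$$2\pi\mu\ge8\int_0^{\pi/4}\frac{d\vartheta}{K\cos^2\vartheta+K^{-1}\sin^2\vartheta}=8\arctan\frac1K .$$
This is $\mu\ge\alpha$.

Now suppose $\mu<\nu$. Let $\sigma_0\in\mathcal W_\nu$ have arcs of lengths $l_1,l_2$, so that $l_j\le\pi/\nu<\pi/\mu$. Solve (10) with $\sigma_0$ in place of $\sigma$, starting at an endpoint of these arcs with the same angle as $\vartheta$.

For a constant weight, the angle needs time exactly $\pi/\mu$ to advance by $\pi$, and its speed is at least $\mu/K$. On the $j$th arc it therefore advances by at most $\pi-(\pi-\mu l_j)/K$. Its total advance is at most $2\pi-2\pi(1-\mu)/K$. By Gronwall's inequality, this differs from the advance of $\vartheta$ by at most $C\|\sigma-\sigma_0\|_{L^1}$. Thus $\nu-\mu\le1-\mu\le C\|\sigma-\sigma_0\|_{L^1}$. ∎

## Appendix C. Proof of Lemma 4.7

By symmetry, consider the region to the left of both faults. There $a-b$ equals
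$$D=A_--A'_-=c_0+\sum_{i=1}^{2n}c_i\mathbf 1_{\{z>f_i(x)\}} .$$
For flat layers, each point of $E$ in this region is the right end of a horizontal unit segment in $\Omega$ on which $|a-b|=\gamma$. By (5), vertical sections have measure at most $v=h$.

For curved layers, put $H=C_0h=C_0\ell^s$. We choose $C_0$ large and then take $v$ small, so that $H/\ell$ is small. A vertical section consists of at most $2n+1$ intervals free of horizons. It suffices to show that none has length $H$ or more. Suppose one does, and let $X=(x_0,z_0)$ be its midpoint.

Choose $B_1>B$ with $B_1B'<1$, and put $\kappa=(B_1-B)/4$. The triangle
$$\Delta=\{(x_0-t,z):0\le t\le\ell,\ |z-z_0|\le B_1t\}$$
lies in $\Omega$ and to the left of both faults.

Link two horizons if they differ by at most $H/(8n)$ throughout $I=[x_0-\ell,x_0]$. Call the connected classes *clusters*. Members of a cluster differ by at most $H/4$ on $I$. For each cluster $G$, choose a member $f_G$ and let $c_G=\sum_{i\in G}c_i$. Call $G$ *heavy* if $|c_G|\ge\gamma/(4n)$.

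*Case 1: no heavy cluster has $|f_G(x_0)-z_0|\le\kappa\ell$.* Put $\tilde D=c_0+\sum_Gc_G\mathbf 1_{\{z>f_G(x)\}}$. Every horizon is at vertical distance at least $H/2$ from $X$, so $|\tilde D(X)|=\gamma$. The graphs $f_G$ of heavy clusters miss the part of $\Delta$ with $t\le\kappa\ell/(2B_1)$. Hence $|\tilde D|\ge\gamma/2$ on this part, whose area is $c\ell^2$.

Over $I$, the functions $D$ and $\tilde D$ differ on a set of area at most $CH\ell$. Thus $|a-b|\ge\gamma/2$ on a set of area at least $c\ell^2/2$. This contradicts (5) for small $v=\ell^{s+1}$.

*Case 2: some heavy cluster $G$ has $|f_G(x_0)-z_0|\le\kappa\ell$.* Over the left half of $I$, the band $|z-f_G(x)|\le H$ lies in $\Delta$.

We use the following consequence of Remez's inequality [17]. For $0<\theta<1$, a polynomial $P$ of degree less than $s$ satisfies $|P|\ge c(s,\theta)\max_I|P|$ outside a subset of $I$ of measure at most $\theta|I|$.

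If $f_i\in G$ and $f_j\notin G$, then $\max_I|f_i-f_j|>H/(8n)$. By Taylor's theorem, $f_i-f_j$ is within $2Bh$ of such a polynomial on $I$. For large $C_0$, it follows that $|f_i-f_j|\ge cH$ outside a set of measure $\ell/(16n^2)$, where $c\le1/2$ depends only on $n$ and $s$.

There are at most $4n^2$ such pairs. So all these inequalities hold on a subset of the left half of $I$ of measure at least $\ell/4$. For $x$ in this subset, $D(x,\cdot)$ is constant on intervals of length $cH$ immediately above and below the cluster, and the two constants differ by $c_G$. Therefore $|a-b|\ge\gamma/(8n)$ on a set of area at least $cH\ell/4=cC_0v/4$. This contradicts (5) when $C_0$ is large. ∎
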